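# A short proof of strong completeness and faithfulness in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Meek's theorem that, for every directed acyclic graph and every finite statespace, almost all Bayesian networks are faithful, so that d-separation is strongly complete. The required dependences are produced by a network of OR gates on the original graph and are certified by a single $2\times2$ determinant. Replacing OR by addition gives the Gaussian case.

## 1 INTRODUCTION

Every independence statement obtained from a directed acyclic graph by d-separation holds in every distribution which factors according to the graph (Verma and Pearl 1988, Lauritzen et al. 1990). Meek (1995) gave a strong converse for discrete variables: for almost every choice of conditional probability tables, no other independence statement holds. The Gaussian counterpart is due to Spirtes et al. (1993). Both results come down to showing that certain polynomials in the parameters are not identically zero. The difficulty therefore lies in exhibiting, for each d-connection, one network in which the corresponding dependence is present.

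The earlier discrete proofs known to me first cut the graph down to a singly connected subgraph. The method goes back to Geiger and Pearl (1988). They take a d-connecting path with the fewest colliders and attach to each collider a directed path into the conditioning set. Two rerouting arguments then show that these paths avoid each other and the original path. Geiger et al. (1990) and Meek (1995) use such a subgraph for discrete variables, and Meek derives the dependence along it from weak transitivity and other rules of inference. Boeken et al. (2026, footnote 5) observe that weak transitivity can fail for binary variables, and they rely on a later repair by Meek. The reduction also appears in the mechanized proof by Zhang et al. (2026) of a deterministic analogue of completeness, where making the paths disjoint takes an extensive case analysis.

In this paper I remove the reduction. If each variable is the OR of its unconditioned parents and a private input, then it does not matter how often paths cross or merge. The joint probabilities of interest form a multiple of a power of the matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, which is nonsingular. No path is rerouted, and neither weak transitivity nor an intersection rule is needed. Beyond elementary probability and linear algebra, the proof uses only the soundness of d-separation and the fact that the zeros of a nonzero polynomial form a null set.

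Several ingredients are borrowed. The passage from polynomials to measure zero is that of Spirtes et al. (1993) and Meek (1995). Ignoring the edges out of the conditioning set is a standard device (Darwiche 2009). So is viewing a d-connection as a chain of pairs of directed paths with common sources (compare Sullivant et al. 2010). The term *unblocked ancestor* is from Zhang et al. (2026), whose definition of semantic separation also follows chains of overlapping sets of such ancestors. The triangular minor in the Gaussian case is that of Geiger and Pearl (1988). The contribution here is the OR network, together with the observation that a shortest chain of overlapping sets is all the graph theory it needs.

## 2 STRONG COMPLETENESS AND D-SEPARATION

Let $G=\langle\mathbf V,\mathbf E\rangle$ be a finite directed acyclic graph with a random variable $X_v$ at each vertex, and write $pa(v)$ for the parents of $v$. Directed paths may have length zero. An interior vertex of a path is a *collider* if both of its edges on the path point into it.

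Distinct vertices $a,b\notin\mathbf C$ are *d-connected* given $\mathbf C$ if they are joined by a path on which every collider has a directed path to a member of $\mathbf C$ and every other vertex is outside $\mathbf C$. For disjoint sets $\mathbf A,\mathbf B,\mathbf C$, the set $\mathbf C$ *d-separates* $\mathbf A$ from $\mathbf B$ if no $a\in\mathbf A$ and $b\in\mathbf B$ are d-connected given $\mathbf C$. The *atomic statement* $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ says that $X_{\mathbf A}$ and $X_{\mathbf B}$ are conditionally independent given $X_{\mathbf C}$.

Two classes of distributions are considered. The class $\mathcal P_{\mathcal D}$ consists of the distributions on an arbitrary fixed finite statespace in which each variable has at least two values. The class $\mathcal P_{\mathcal N}$ consists of the nonsingular Gaussian distributions. Throughout, $\mathcal P$ is either class. A distribution *factors* according to $G$ if its density is $\prod_v P(x_v\mid x_{pa(v)})$. For these classes this is the same as saying that $G$ is an I-map of the distribution (Lauritzen et al. 1990).

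**Soundness (Verma and Pearl 1988; Lauritzen et al. 1990)** *If $P\in\mathcal P$ factors according to $G$ and $\mathbf C$ d-separates $\mathbf A$ from $\mathbf B$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ holds in $P$.*

Let $I$ be a sentence built from atomic statements by finite conjunctions and disjunctions. Write $G\models_{\mathcal P}I$ if $I$ holds in every member of $\mathcal P$ which factors according to $G$. Write $G\vdash I$ if $I$ can be derived from the d-separations of $G$ by $\wedge$-introduction and $\vee$-introduction.

**Theorem 1 (Strong completeness)** *For every $G$ and $I$, $G\models_{\mathcal P}I$ if and only if $G\vdash I$.*

Atomic completeness (Geiger et al. 1990) is the case in which $I$ is a single statement.

## 3 THE ASSUMPTION OF FAITHFULNESS

A distribution is *faithful* to $G$ if the atomic statements which hold in it are precisely those given by d-separation. By Theorem 1 these are also precisely the atomic statements which $G$ entails, so the definition agrees with Meek's. Algorithms which learn a graph from independence tests commonly assume faithfulness. The next two theorems say that the assumption can always be met and that it is typical.

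**Theorem 2 (Existence)** *For every $G$, some $P\in\mathcal P$ factors according to $G$ and is faithful to $G$.*

Let $\pi_G$ be the space of free parameters of the networks on $G$ in the class $\mathcal P$, as described in Section 6.1.

**Theorem 3 (Measure zero)** *For every $G$, the points of $\pi_G$ whose distributions are not faithful to $G$ form a set of Lebesgue measure zero.*

For $\mathcal P_{\mathcal D}$, Theorems 1, 2 and 3 are Theorems 3, 5 and 7 of Meek (1995). For $\mathcal P_{\mathcal N}$ they are his Theorems 4, 6 and 8, which he credits to Geiger et al. and Spirtes et al.

## 4 FINAL REMARKS

The choice of gate is what shortens the proof. The familiar binary example of dependence at a collider uses exclusive-or. With that gate, a bit which reaches a vertex along two routes cancels itself, so the routes have to be controlled. Since $s\vee s=s$, an OR gate records only which bits reach it. The price is that conditioning on $s\vee s'=1$ does not make either bit determine the other. Determination is more than the theorem needs, however, and a nonsingular matrix is enough.

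The construction also gives a little more than Theorem 3. A *noisy-OR network* on $G$ is a binary network with parameters $q_v,q_{wv}\in[0,1]$ for the vertices and edges, in which
$$P(X_v=0\mid x_{pa(v)})=q_v\prod_{w\in pa(v):\,x_w=1}q_{wv}.$$
These networks form a null subset of $\pi_G$ as soon as some vertex has two parents, and then Theorem 3 says nothing about them. Rückschloß and Weitkämper (2023) prove faithfulness for a class of models which includes noisy-OR networks on singly connected graphs. For arbitrary graphs one has the following.

**Corollary 4** *For every $G$, Lebesgue almost every $q$ gives a noisy-OR network which is faithful to $G$.*

## 5 APPENDIX A — PROOF SKETCH

This appendix is an outline, and the next contains the complete proofs.

**Claim 1** *The statement $a\perp\!\!\!\perp b\mid\mathbf C$ forces a determinant $\Delta$, which is a polynomial in the parameters, to vanish.*

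**Claim 2** *If $a$ and $b$ are d-connected given $\mathbf C$, then $\Delta$ is not the zero polynomial.*

For Claim 2, the d-connection yields a sequence $a,c_1,\dots,c_k,b$ with each $c_i\in\mathbf C$, in which neighbours share an unblocked ancestor. In a shortest such sequence only neighbours do. Put a fair coin at one shared ancestor of each neighbouring pair and let OR gates carry the coins down the graph. The variables along the sequence are then
$$s_0,\quad s_0\vee s_1,\quad s_1\vee s_2,\quad\dots,\quad s_{k-1}\vee s_k,\quad s_k,$$
and the first and last are dependent given that all the others equal 1.

Theorem 3 follows because there are finitely many determinants. Theorem 2 follows from Theorem 3, and Theorem 1 from Theorem 2.

## 6 APPENDIX B — PROOFS

### 6.1 Parameterizations

In the discrete case, label the values of each variable $0,1,\dots$. The free parameters are the table entries $P(X_v=x\mid x_{pa(v)})$ with $x\ne0$, and the entry for $x=0$ is one minus the sum of the others. Thus $\pi_G$ is a product of simplices. The probability of any event is a sum of products of table entries, so it is a polynomial in the parameters.

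In the Gaussian case,
$$X_v=\mu_v+\sum_{w\in pa(v)}\beta_{wv}X_w+\xi_v,$$
where the $\xi_v$ are independent centred Gaussians with variances $\omega_v>0$. The parameters are $(\mu,\beta,\omega)$. Solving the equations in a topological order shows that the entries of the covariance matrix $\Sigma$ are polynomials in the parameters.

In both cases $\pi_G$ has nonempty interior in the Euclidean space of the parameters, and each of its points gives a distribution which factors according to $G$.

### 6.2 The constraints

Fix a set $\mathbf C$ and distinct vertices $a,b\notin\mathbf C$. In the discrete case, for $x,y\in\{0,1\}$ put
$$p_{xy}=P(X_a=x,\ X_b=y,\ X_c=1\text{ for all }c\in\mathbf C),\qquad \Delta=p_{00}\,p_{11}-p_{01}\,p_{10}.$$
If $a\perp\!\!\!\perp b\mid\mathbf C$, then $p_{xy}$ is a function of $x$ times a function of $y$, and so $\Delta=0$.

In the Gaussian case, let $\Delta$ be the minor of $\Sigma$ with rows $(a,\mathbf C)$ and columns $(b,\mathbf C)$. By the Schur complement formula,
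$$\Delta=\det(\Sigma_{\mathbf C\mathbf C})\cdot\operatorname{Cov}(X_a,X_b\mid X_{\mathbf C}),$$
so again $a\perp\!\!\!\perp b\mid\mathbf C$ implies $\Delta=0$. In each case $\Delta$ is a polynomial in the parameters.

### 6.3 The constraints are non-trivial

Throughout this subsection $a$ and $b$ are d-connected given $\mathbf C$. Call $u$ an *unblocked ancestor* of $v$ if there is a directed path from $u$ to $v$ whose vertices, except possibly $v$, all lie outside $\mathbf C$. Let $U(v)$ be the set of unblocked ancestors of $v$. Directly from the definition,
$$U(v)=\{v\}\cup\bigcup_{w\in pa(v)\setminus\mathbf C}U(w),\qquad U(v)\cap\mathbf C\subseteq\{v\}.\tag{1}$$

**Lemma 5** *There are distinct vertices $c_0=a,\ c_1,\dots,c_k\in\mathbf C,\ c_{k+1}=b$, with $k\ge0$, such that for $i<j$ the sets $U(c_i)$ and $U(c_j)$ meet if and only if $j=i+1$.*

**Proof** — Form an undirected graph on $\{a,b\}\cup\mathbf C$ by joining two vertices when their sets $U$ meet. A shortest path has no chords, so it suffices to show that $a$ and $b$ are connected in this graph.

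Take a d-connecting path, list its colliders in order as $h_1,\dots,h_m$, and put $h_0=a$ and $h_{m+1}=b$. Between $h_i$ and $h_{i+1}$ there is no collider, so this stretch has the form
$$h_i\leftarrow\cdots\leftarrow t\rightarrow\cdots\rightarrow h_{i+1},$$
where one side may have length zero. A vertex at the tail of one of these arrows is not a collider, and so is outside $\mathbf C$. Hence $t\in U(h_i)\cap U(h_{i+1})$.

For $1\le i\le m$, let $z_i$ be the first member of $\mathbf C$ on a directed path from $h_i$ to $\mathbf C$. Put $z_0=a$ and $z_{m+1}=b$. Concatenating directed paths gives $U(h_i)\subseteq U(z_i)$. So $U(z_i)$ meets $U(z_{i+1})$ for every $i$, and $a$ is connected to $b$. □

Fix such a sequence, and let $\mathbf C'=\mathbf C\setminus\{c_1,\dots,c_k\}$. By (1), no $U(c_j)$ contains a member of $\mathbf C'$.

**Lemma 6** *In the discrete case, $\Delta\neq0$ at some point of $\pi_G$.*

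**Proof** — For $0\le i\le k$ choose $u_i\in U(c_i)\cap U(c_{i+1})$. By Lemma 5, $u_i\in U(c_j)$ exactly when $j\in\{i,i+1\}$. In particular, the $u_i$ are distinct.

Let $s_0,\dots,s_k$ be independent fair bits. Put $\xi_{u_i}=s_i$, put $\xi_v=1$ for $v\in\mathbf C'$, and put $\xi_v=0$ at every other vertex. Define
$$X_v=\begin{cases}1&\text{if }\xi_v=1\text{ or }X_w=1\text{ for some }w\in pa(v)\setminus\mathbf C,\\[2pt]0&\text{otherwise.}\end{cases}$$
The $\xi_v$ are independent and the rule covers all values of the parents, so it specifies a point of $\pi_G$ whatever the statespace.

By (1) and induction along a topological order, $X_v=\bigvee_{u\in U(v)}\xi_u$. Therefore
$$X_a=s_0,\qquad X_{c_i}=s_{i-1}\vee s_i\quad(1\le i\le k),\qquad X_b=s_k,$$
and $X_v=1$ for $v\in\mathbf C'$. Let $M=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ be the matrix with entries $M_{ss'}=s\vee s'$ for $s,s'\in\{0,1\}$. Summing over the values of the bits,
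$$p_{xy}=2^{-(k+1)}\sum_{\substack{s\in\{0,1\}^{k+1}\\ s_0=x,\ s_k=y}}\ \prod_{i=1}^{k}M_{s_{i-1}s_i}=2^{-(k+1)}\,(M^k)_{xy}.$$
Since $\det M=-1$, it follows that $\Delta=(-1)^k\,4^{-(k+1)}\ne0$. □

**Lemma 7** *In the Gaussian case, $\Delta\neq0$ at some point of $\pi_G$.*

**Proof** — Let the $\xi_v$ be independent standard Gaussians. Put $X_v=\xi_v$ for $v\in\mathbf C'$, and
$$X_v=\xi_v+\sum_{w\in pa(v)\setminus\mathbf C}X_w\qquad\text{for }v\notin\mathbf C'.$$
By (1), each $X_v$ with $v\notin\mathbf C'$ is a combination of the $\xi_u$ with $u\in U(v)$, and all the coefficients are positive. By Lemma 5, $\operatorname{Cov}(X_{c_i},X_{c_j})$ is therefore positive for $j=i+1$ and zero for $j>i+1$. The variables in $\mathbf C'$ are independent of each other and of the $X_{c_j}$.

Hence the submatrix of $\Sigma$ with rows $(c_0,\dots,c_k,\mathbf C')$ and columns $(c_1,\dots,c_{k+1},\mathbf C')$ is lower triangular with positive diagonal. Its determinant is $\pm\Delta$. □

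### 6.4 Measure zero and completeness

**Lemma 8 (Okamoto 1973)** *The zeros of a nonzero real polynomial in $n$ variables form a set of Lebesgue measure zero in $\mathbb R^n$.*

**Proof of Theorem 3** — There are finitely many triples $(a,b,\mathbf C)$ with $a$ and $b$ d-connected given $\mathbf C$. By Lemma 6 or Lemma 7, the polynomial $\Delta$ of each triple is nonzero. By Lemma 8, the union $N$ of their zero sets has measure zero.

Let $P$ be given by a point of $\pi_G\setminus N$. If $\mathbf C$ d-separates $\mathbf A$ from $\mathbf B$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ holds in $P$ by soundness. Otherwise some $a\in\mathbf A$ and $b\in\mathbf B$ are d-connected given $\mathbf C$. Their $\Delta$ does not vanish at this point, so $a\perp\!\!\!\perp b\mid\mathbf C$ fails in $P$, and with it $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$. Thus $P$ is faithful. □

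**Proof of Theorem 2** — The space $\pi_G$ has positive measure, so by Theorem 3 it contains a point whose distribution is faithful. □

**Proof of Theorem 1** — If $G\vdash I$, then $G\models_{\mathcal P}I$ by soundness, since the two introduction rules preserve truth.

Conversely, suppose $G\models_{\mathcal P}I$. Then $I$ holds in the faithful distribution $P$ of Theorem 2. Every sentence which holds in $P$ is derivable, by induction on its construction: a true atomic statement is a d-separation, a true conjunction has only true conjuncts, and a true disjunction has a true disjunct. □

**Proof of Corollary 4** — The table entries of a noisy-OR network are polynomials in $q$, and hence so is each $\Delta$. On the binary statespace, the network of Lemma 6 is the noisy-OR network with $q_v=P(\xi_v=0)$, with $q_{wv}=1$ for $w\in\mathbf C$, and with $q_{wv}=0$ for $w\notin\mathbf C$. So the $\Delta$ of each d-connected triple is a nonzero polynomial in $q$, and the proof of Theorem 3 applies unchanged. □
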